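# Privacy-Aware Guessing of Boolean Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $Y^n$ be the output of a binary symmetric channel with crossover probability $\alpha$, whose input $X^n$ is uniform and private. We ask which bits $f(Y^n)$ can be disclosed with vanishing error while the probability of correctly guessing $X^n$ grows only by a factor $1+o(1)$. If privacy is measured instead by Arimoto's mutual information of any finite order, the answer is the noise sensitive functions. We show that guessing behaves differently, and give an exact criterion for it. It suffices that the Fourier weight of $f$ lie at degrees much larger than $\sqrt n$. Yet there are monotone functions with their weight above degree $n^{0.06}$ for which no private filter asymptotically beats a blind guess. For a family of noise sensitive functions containing tribes, the optimal guessing probability jumps from $1/2$ to $1$ at an explicit value of $\alpha$. For majority, we determine the tradeoff at small leakage with its sharp constant.

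## I. Introduction and Preliminaries

A private vector $X^n\in\{-1,1\}^n$ with i.i.d. entries is sent through a binary symmetric channel with crossover probability $\alpha\in(0,\frac12)$, and Alice sees the output $Y^n$. Bob wants to know one bit $f(Y^n)\in\{-1,1\}$. Alice answers through a privacy filter $P_{Z|Y^n}$, which may have memory. Her answer should let Bob guess the bit without improving his chance of guessing $X^n$.

Write $\mathsf P_{\mathsf c}(U|V)=\sum_v\max_uP_{UV}(u,v)$. Asoodeh, Diaz, Alajaji and Linder [1] formulated this problem as *privacy-constrained correlation distillation*: maximize $\mathsf P_{\mathsf c}(f(Y^n)|Z)$ subject to $\mathsf P_{\mathsf c}(X^n|Z)\le\varepsilon^n$. They solved the case $n=1$. For general $n$ and large $\varepsilon$, they computed the best probability of guessing all of $Y^n$, which gives a lower bound that does not depend on $f$ (see also [2]).

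One bit can at most double a guessing probability, so the problem is trivial once $\varepsilon^n\ge2\mathsf P_{\mathsf c}(X^n)$. We therefore define, for a *leakage* $\delta\in[0,1]$,
$$h_f(\delta):=\max\big\{\mathsf P_{\mathsf c}(f(Y^n)|Z):\ X^n-Y^n-Z,\ \ \mathsf P_{\mathsf c}(X^n|Z)\le(1+\delta)\,\mathsf P_{\mathsf c}(X^n)\big\}.$$
For uniform $X^n$, the constraint says that the maximal leakage [3] from $X^n$ to $Z$ is at most $\log(1+\delta)$.

**Definition 1.** A sequence of Boolean functions $f_n$, defined for infinitely many $n$, is *free* if $h_{f_n}(\delta_n)\to1$ for some $\delta_n\to0$. It is *locked* if $h_{f_n}(\delta_n)-\mathsf P_{\mathsf c}(f_n(Y^n))\to0$ for every $\delta_n\to0$.

Which sequences are free? The channel attenuates long parities, a fact studied in connection with privacy in [4]. The natural candidates are thus the *noise sensitive* sequences of Benjamini, Kalai and Schramm [5], whose Fourier weight escapes to high degrees. The closest earlier work points the same way. Dachman-Soled et al. [6] showed that a function with sufficiently little low-degree weight, such as tribes, is close to a bounded function with no low-degree weight at all. A private filter has a different task: its conditional mean must be nearly the same under each of the $2^n$ inputs.

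Noise sensitivity is indeed the answer for Arimoto's mutual information of every finite order (Proposition 2). Our main results show that it is not the answer for guessing. Fourier weight at degrees much larger than $\sqrt n$ makes a sequence free (Theorem 2), but weight above degree $n^{0.06}$ is compatible with being locked (Theorem 3). Moreover, freeness can depend on $\alpha$, while noise sensitivity cannot. Theorem 4 locates the exact noise level at which a natural family of functions passes from locked to free. Finally, Theorem 5 gives the sharp small-leakage behavior for majority.

Several ideas come from elsewhere. The dual formula of Theorem 1 is analogous to the duality in [6]. The recursion behind Theorem 3 is the hierarchical pinning model [7], [8]. The converse in Theorem 4 uses sparse mixtures on their detection boundary, as studied by Ingster [9] and by Donoho and Jin [10].

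Except in Proposition 1, $X^n$ is uniform. Expectations and norms on the cube refer to the uniform measure. Put
$$\bar a=1-a,\qquad \rho=1-2\alpha,\qquad \theta=\alpha/\bar\alpha,$$
and let $Tg(x)=\mathbb E[g(Y^n)|X^n=x]$. The operator $T$ is self-adjoint and multiplies the Fourier coefficient $\hat g(A)$ by $\rho^{|A|}$ [11]. Let
$$W_d(f)=\sum_{1\le|A|\le d}\hat f(A)^2.$$
Noise sensitivity means that $W_d(f_n)\to0$ for each fixed $d$, or equivalently that $\operatorname{Var}(Tf_n)\to0$.

We use two classical facts, in which $\varphi$ is the standard normal density.

- **Local limit theorem** (see [12]). If $B$ is a sum of independent Bernoulli variables and has variance $V$, then $|\sqrt V\Pr(B=b)-\varphi((b-\mathbb EB)/\sqrt V)|\le C/\sqrt V$ for all integers $b$, where $C$ is absolute.
- **Poisson approximation** [13]. Suppose that independent trials each fall in at most one of finitely many classes, and that trial $i$ falls in some class with probability $\pi_i$. Then the class counts are within total variation distance $\sum_i\pi_i^2$ of independent Poisson variables with the same means.

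## II. General Case

Replacing $Z$ by Bob's best guess of $f(Y^n)$ preserves utility and cannot increase leakage. So we may take $Z\in\{-1,1\}$ and describe the filter by $g(y)=\mathbb E[Z|Y^n=y]\in[-1,1]$. With $\operatorname{osc}=\max-\min$,
$$\Pr(Z=f(Y^n))=\frac{1+\mathbb E[fg]}2,\qquad \frac{\mathsf P_{\mathsf c}(X^n|Z)}{\mathsf P_{\mathsf c}(X^n)}=1+\frac{\operatorname{osc}(Tg)}2.\tag{1}$$

### A. Biased Sources and Finite Orders

We first settle two variants of the question. The first explains why we concentrate on the uniform source.

**Proposition 1.** *Let $\Pr(X_i=1)=p\in(\frac12,1)$. There is $c>0$ such that $h_f(0)\ge1-e^{-cn}$ for all large $n$ and all $f$.*

*Proof.* Output $f(Y^n)$ if $\sum_iY_i\le\rho pn$, and a fair coin otherwise. Since $\mathbb EY_i=\rho(2p-1)<\rho p$, the error probability is exponentially small.

Fix $l$ with $(\bar p/p)^l\le\frac13$. Since $\rho p<\rho$, we have $P(z|x)\to\frac12$ uniformly over all $f$ and all $x$ with at most $l$ negative entries. Every other $x$ has prior probability at most $p^n/3$. For large $n$, the all-ones vector is therefore the best guess of $X^n$ for both values of $z$. Hence $\mathsf P_{\mathsf c}(X^n|Z)=p^n$. ∎

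For uniform $X^n$, Arimoto's mutual information of order $\nu\in(1,\infty)$ is
$$I^{\mathsf A}_\nu(X^n;Z)=\frac{\nu}{\nu-1}\log\sum_z\|P_{Z|X^n}(z|\cdot)\|_\nu .$$
It is nondecreasing in $\nu$ [14]. Its limits at $\nu=1$ and $\nu=\infty$ are $I(X^n;Z)$ and $\log\big(\mathsf P_{\mathsf c}(X^n|Z)/\mathsf P_{\mathsf c}(X^n)\big)$.

**Proposition 2.** *Let $1\le\nu<\infty$. There are filters with $\mathsf P_{\mathsf c}(f_n(Y^n)|Z)\to1$ and $I_\nu^{\mathsf A}(X^n;Z)\to0$ if and only if $(f_n)$ is noise sensitive. In particular, every free sequence is noise sensitive.*

*Proof.* If $(f_n)$ is noise sensitive, take $Z=f_n(Y^n)$. The functions $P(z|\cdot)$ are bounded and have vanishing variance. Hence $\sum_z\|P(z|\cdot)\|_\nu\to1$ for every $\nu\in(1,\infty)$, and monotonicity covers $\nu=1$.

Conversely, monotonicity and data processing give binary filters $g_n$ with $I(X^n;Z)\to0$ and $\|f_n-g_n\|_1\to0$. Pinsker's inequality gives $\|Tg_n-\mathbb Eg_n\|_1\to0$. Since $T$ is a contraction on $L^1$, it follows that $\operatorname{Var}(Tf_n)\to0$. ∎

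### B. A Dual Formula

**Theorem 1.** *For every $f$ and $\delta$,*
$$2h_f(\delta)-1=\inf_{u:\ \mathbb Eu=0}\big\{\|f-Tu\|_1+\delta\|u\|_1\big\}.\tag{2}$$

*Proof.* The maximum of $\mathbb E[u\,Tg]$ over $u$ with $\mathbb Eu=0$ and $\|u\|_1\le1$ is $\frac12\operatorname{osc}(Tg)$. So by (1),
$$2h_f(\delta)-1=\max_{|g|\le1}\ \inf_{\mathbb Eu=0}\big\{\mathbb E[g(f-Tu)]+\delta\|u\|_1\big\}.$$
The expression is affine in $g$, which ranges over a compact convex set, and convex in $u$. The minimax theorem gives (2). ∎

**Corollary 1.** *A sequence $(f_n)$ is free if and only if $\liminf\|f_n-Tu_n\|_1\ge1$ for every $L^1$-bounded sequence of mean-zero functions $u_n$.*

*If $\mathbb Ef_n\to0$, it is locked if and only if for every $\eta>0$ some such sequence satisfies $\limsup\|f_n-Tu_n\|_1\le\eta$.*

*Proof.* By a diagonal argument, being free means that $h_{f_n}(\delta)\to1$ for each fixed $\delta>0$. When $\mathbb Ef_n\to0$, being locked means that $\lim_{\delta\downarrow0}\limsup_nh_{f_n}(\delta)=\frac12$. Both claims now follow from (2), where comparison with $u=0$ lets us restrict to $\|u\|_1\le1/\delta$. ∎

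Call $v$ an *output density* if $v=Tu$ with $u\ge0$ and $\mathbb Eu=1$. We will show that sequences are locked by constructing enough output densities.

**Lemma 1.** *The function $1+by_i$ is an output density whenever $|b|\le\rho$. Convex combinations of output densities, and their products over disjoint sets of coordinates, are output densities. If a filter $g$ has leakage at most $\delta$, then every output density $v$ satisfies*
$$|\mathbb E[gv]-\mathbb Eg|\le2\delta .$$

*Proof.* For the first claim take $u=1+(b/\rho)x_i$. The second holds because $T$ is linear and acts on each coordinate separately. Finally, $|\mathbb E[gv]-\mathbb Eg|=|\mathbb E[(u-1)Tg]|\le\operatorname{osc}(Tg)$. ∎

### C. Spectral Conditions

The parity of $d_n\to\infty$ bits is free, since disclosing it has leakage $\rho^{d_n}$. So no particular rate of noise sensitivity is necessary. The next two theorems show that the rate which *guarantees* freeness is polynomial in $n$.

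**Theorem 2.** *Let $\kappa=\rho/\sqrt{1-\rho^2}$. For all $f$, $d\ge1$ and $\delta>0$,*
$$h_f(\delta)\ge1-\frac{\sqrt{W_d(f)}}2-\frac{\kappa\sqrt n}{8\delta d}.$$
*In particular, if $W_{d_n}(f_n)\to0$ and $d_n/\sqrt n\to\infty$, then $(f_n)$ is free for every $\alpha$.*

*Proof.* Let $\mathsf L$ be the operator that multiplies the Fourier coefficient at $A$ by $|A|$, so that $\mathsf LT=\rho\,\partial_\rho T$. Under $P_{Y^n|X^n=x}$, the score
$$\partial_\rho\ln P(y|x)=\sum_i\frac{x_iy_i}{1+\rho x_iy_i}$$
has mean zero and variance $n/(1-\rho^2)$. Hence $\|\mathsf LTu\|_1\le\kappa\sqrt n\,\|u\|_1$ for every $u$.

Suppose $\mathbb Eu=0$. Put $\psi=Tu$, and let $\chi$ be $\psi$ clipped to $[-1,1]$. Clipping is nondecreasing and 1-Lipschitz, so the increments along each edge of the cube satisfy $(\Delta\chi)^2\le\Delta\chi\,\Delta\psi$. Summing over edges gives
$$\sum_A|A|\hat\chi(A)^2=\mathbb E[\chi\,\mathsf L\chi]\le\mathbb E[\chi\,\mathsf L\psi]\le\kappa\sqrt n\,\|u\|_1 .$$

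Pointwise, $|f-\psi|=1-f\chi+|\psi-\chi|$. Also $|\mathbb E\chi|\le\|\psi-\chi\|_1$, because $\mathbb E\psi=0$. Therefore
$$\|f-\psi\|_1\ge1-\operatorname{Cov}(f,\chi)\ge1-\sqrt{W_d(f)}-\sqrt{\kappa\sqrt n\,\|u\|_1/d},$$
where we applied Cauchy–Schwarz separately to degrees up to $d$ and above $d$. Add $\delta\|u\|_1$, minimize over the value of $\|u\|_1$, and apply (2). ∎

**Theorem 3.** *There are monotone functions $f_n$ with $\mathbb Ef_n\to0$ and $W_{n^{0.06}}(f_n)\to0$ that are locked for every $\alpha\in(0,\frac12)$.*

*Proof.* Let $s=1/11$ and $c=(2+s)^{-1/2}$. For an integer $k\to\infty$, choose $b>0$ with $(1+b^2)^k=1+s$. Define
$$v_0=\prod_{i=1}^k(1+by_i),\qquad v_{j+1}=1-c+c\,v_j'v_j'',$$
where $v_j'$ and $v_j''$ are copies of $v_j$ on disjoint coordinates. Each $v_j$ is positive and monotone. Since $b\to0$, Lemma 1 shows that all $v_j$ are output densities once $k$ is large.

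Let $\xi_1,\dots,\xi_k$ be copies of $v_k-1$ on disjoint coordinates, and put
$$n=k^22^k,\qquad S=\frac1{\sqrt{ks}}\sum_{i=1}^k\xi_i,\qquad f_n=\operatorname{sgn}S,$$
with ties resolved as $+1$.

*Moments.* Since $c^2((1+s)^2-1)=s$, every $v_j$ has mean $1$ and variance $s$. The third moments $\tau_j=\mathbb E(v_j-1)^3$ are nonnegative, because $v_j-1$ has nonnegative Fourier coefficients. They satisfy
$$\tau_{j+1}=c^3\big(6s^2+2(1+3s)\tau_j+\tau_j^2\big).$$
From $\mathbb Ev_0^3=(1+3b^2)^k\le(1+s)^3$ we get $\tau_0\le3s^2+s^3<\frac14$. Since $c^3<\frac13$ and $\frac6{121}+\frac7{11}+\frac1{16}<\frac34$, induction gives $\tau_j\le\frac14$ for all $j$. As $\xi_i\ge-1$, it follows that $\mathbb E|\xi_i|^3\le\frac94$. By Lyapunov's theorem, $S$ is asymptotically standard normal. In particular, $\mathbb Ef_n\to0$.

*Spectrum.* Let $\tilde Y^n$ be a noisy copy of $Y^n$ with coordinatewise correlation $r=1-n^{-0.06}$. Put $z_j=\operatorname{Cov}(v_j(Y^n),v_j(\tilde Y^n))/s$. Then $0\le z_0\le r$ and
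$$z_{j+1}=z_j\,\frac{22+z_j}{23},\qquad 1-z_{j+1}=(1-z_j)\,\frac{23+z_j}{23}.$$
While $z_j\ge0.99$, each step multiplies $1-z_j$ by at least $1.043$. Because $1.043^{0.99}>2^{0.06}$, for large $k$ we reach $z_j<0.99$ within $0.99k$ steps. Each later step multiplies $z_j$ by at most $22.99/23$. Thus $z_k\to0$.

The bivariate central limit theorem now shows that $S(Y^n)$ and $S(\tilde Y^n)$ converge to independent standard normal variables. Hence
$$\sum_Ar^{|A|}\hat f_n(A)^2=\mathbb E[f_n(Y^n)f_n(\tilde Y^n)]\to0 .$$
For large $n$ we have $r^{|A|}\ge\frac14$ whenever $|A|\le n^{0.06}$. This proves the spectral claim.

*The sequence is locked.* Let $Z_k$ be outputs of binary filters with vanishing leakage. From any subsequence, extract a further one along which $(S,Z_k)$ converges in law to a pair $(G,Z)$. Fix $t\ge0$. For large $k$,
$$v=\prod_{i=1}^k\Big(1+\frac{t\,\xi_i}{\sqrt{ks}}\Big)$$
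is an output density, and $\mathbb Ev^2\le e^{t^2}$. Taylor expansion and the third moment bound give $\ln v-tS\to-t^2/2$ in probability. Lemma 1 and uniform integrability then yield
$$\mathbb E\big[(Z-\mathbb EZ)e^{tG}\big]=0\qquad\text{for all }t\ge0.$$
By uniqueness of Laplace transforms, $\mathbb E[Z|G]=\mathbb EZ$. Therefore $\mathbb E[Z_kf_n]\to\mathbb E[Z\operatorname{sgn}G]=0$. ∎

We have not determined the exact exponent between $0.06$ and $1/2$.

Theorem 3 also has an analytic consequence. Talagrand conjectured that $T$ improves the tails of $L^1$ functions uniformly in $n$, and Chen [15] proved this up to a doubly logarithmic factor. This regularization does not extend to noise stability: by Corollary 1, the functions of Theorem 3 can be approximated to any fixed accuracy in $L^1$ by functions $Tu_n$ with $\|u_n\|_1$ bounded.

## III. Tribes Case

Fix $\beta\in[0,\frac12)$. For $w\to\infty$, let
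$$k=\lfloor\beta(w+1)\rfloor,\qquad m=\Big\lfloor\frac{\ln2}{\Pr(\mathsf{Bin}(w,\frac12)\le k)}\Big\rfloor,\qquad n=mw.$$
Split $Y^n$ into $m$ blocks of length $w$, and let $B_i$ be the number of negative entries in block $i$. Define $f=\mathsf{Tribes}_\beta$ to be $+1$ exactly when $\min_iB_i\le k$. This function is monotone and asymptotically balanced. For $\beta=0$ it is the usual tribes function [11].

**Theorem 4.** *The sequence $\mathsf{Tribes}_\beta$ is free if*
$$\beta\le\frac{\alpha^2}{\alpha^2+\bar\alpha^2},\tag{3}$$
*and it is locked otherwise.*

For example, $\mathsf{Tribes}_{1/10}$ is free for $\alpha\ge\frac14$ and locked for $\alpha<\frac14$. For every $\beta$, condition (3) holds when $\alpha$ is close to $\frac12$, so all these sequences are noise sensitive. By Proposition 2, the transition is absent at every finite order.

Until the end of Section III-A we assume $\beta>0$, and then treat $\beta=0$ separately. Put
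$$R=\bar\beta/\beta,\qquad \lambda=(1-R^{-1})\ln2,\qquad N_j=\#\{i:B_i=k+j\}\quad(j\in\mathbb Z).$$
Condition (3) reads $\theta^2R\ge1$. Since $k$ is a mode of $\mathsf{Bin}(w,\beta)$,
$$\binom w{k+j}\le R^j\binom wk\qquad\text{for all }j,\tag{4}$$
and for fixed $j$ the ratio of the two sides tends to $1$. Together with $\sum_{j\le0}\mathbb EN_j\to\ln2$, this gives $\mathbb EN_j\to\lambda R^j$.

For a nonnegative sequence $a=(a_j)_{j\in\mathbb Z}$, let $\Pi_a$ be the law of independent Poisson variables with means $\lambda R^ja_j$. We write $\Pi_a[\cdot]$ for expectation under this law. By Poisson approximation, $N=(N_j)$ converges in law to $\Pi_{\mathbf 1}$ in the product topology.

We have $f=F(N)$, where $F=+1$ exactly when $N_j>0$ for some $j\le0$. Note that $\Pi_{\mathbf1}[F]=0$. Let $F_L$ be the version of $F$ that inspects only the indices $-L\le j\le0$.

The intuition for (3) is as follows. An input $x$ that biases $f$ also changes the means of the counts $N_j$, $j>0$, by relative amounts that decay no faster than $\theta^j$. The relative fluctuation of $N_j$ is of order $R^{-j/2}$. Alice can detect the bias when the first quantity is at least as large as the second.

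### A. The Free Regime

For a finite measure $\mu$ on $[\theta,1/\theta]$, write $\Pi_\mu$ for $\Pi_a$ with $a_j=\int t^j\,d\mu(t)$. These laws describe what an arbitrary input can do.

**Lemma 2.** *Let $\theta R>1$, and condition on $X^n=x$, where $x$ depends arbitrarily on $w$. Every subsequence has a further subsequence along which one of the following holds:*

1. *$N_1\to\infty$ in probability.*
2. *$(f,N)$ converges in law to $(F(N),N)$ under $\Pi_\mu$, for some $\mu$.*

*Proof.* Given $x$, the $B_i$ are independent. Each is a sum of independent Bernoulli variables with odds $\theta$ or $1/\theta$. Let $q_i$ be the law of $B_i$.

Multiply all odds in block $i$ by $k/((w-k)t_i)$, choosing $t_i$ so that the new mean is $k$. The new mean is at least $k$ when $t_i=\theta$ and at most $k$ when $t_i=1/\theta$, so $t_i\in[\theta,1/\theta]$. The new variance is of order $w$, uniformly in $i$ and $x$. By the local limit theorem, the new probabilities of $k+j$ and $k$ have ratio $1+o(1)$ for each fixed $j$. Undoing the change of odds gives, uniformly,
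$$q_i(k+j)=(1+o(1))\,(Rt_i)^j\,q_i(k).$$
Let $\mu_w$ put mass $q_i(k)/\lambda$ at $t_i$, for each $i$. Then
$$\mathbb E[N_j|x]=(1+o(1))\,\lambda R^j\int t^j\,d\mu_w .$$

If the total masses of the $\mu_w$ are unbounded, the first alternative holds along a subsequence, because the variance of $N_1$ is at most its mean. Otherwise $\mu_w\to\mu$ weakly along a subsequence. Since $\max_{i,b}q_i(b)=O(w^{-1/2})$, Poisson approximation gives convergence of $N$ to $\Pi_\mu$.

It remains to include $f$. The ratio $q_i(b)/\binom wb$ is the average conditional probability of a block with $b$ negative entries. Flipping one entry changes the probability of a block by a factor of at most $1/\theta$. With (4), this gives
$$q_i(k-j)\le(\theta R)^{-j}q_i(k)\qquad(j\ge0).$$
Thus $\Pr(f\ne F_L(N)\,|\,x)=O((\theta R)^{-L})$, uniformly along the subsequence. ∎

*Proof of Theorem 4 when (3) holds.* Here $\theta^2R\ge1$, so Lemma 2 applies. We first construct a test that uses only the counts with positive index. Put
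$$M_j=\frac{N_j}{\lambda R^j},\qquad S_L=\frac1L\sum_{j=1}^LR^{j/2}\,(M_j-2M_{j+1}+M_{j+2}).$$
Let $\mathcal E$ be the event that $M_j\to1$ as $j\to\infty$ and $S_{l^2}\to0$ as $l\to\infty$. We claim that
$$\Pi_\mu(\mathcal E)=\begin{cases}1&\text{if }\mu\text{ is the unit mass at }1,\\0&\text{otherwise.}\end{cases}\tag{5}$$

If $\mu$ gives positive mass to $(1,1/\theta]$, then $M_j\to\infty$ in probability and $\Pi_\mu(\mathcal E)=0$. Otherwise $\operatorname{Var}M_j=O(R^{-j})$ for $j\ge1$, and independence gives $\operatorname{Var}S_L=O(1/L)$. By Chebyshev's inequality and the Borel–Cantelli lemma, $M_j$ and $S_{l^2}$ differ from their means by $o(1)$ almost surely. Since $\sqrt R\,t\ge1$ on the support of $\mu$,
$$\Pi_\mu[S_L]=\frac1L\sum_{j=1}^L\int(\sqrt R\,t)^j(1-t)^2\,d\mu\ \ge\int(1-t)^2\,d\mu .$$
So $\Pi_\mu(\mathcal E)>0$ forces $\mu$ to be concentrated at $1$, and the condition $M_j\to1$ then forces unit mass. For the unit mass at $1$, the two means are $1$ and $0$. This proves (5).

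Fix $\eta>0$. By inner regularity, there is a compact set $\mathcal K\subset\mathcal E$ of sequences $(N_j)_{j\ge1}$ with $\Pi_{\mathbf1}(\mathcal K)\ge1-\eta$. Let $\mathcal K_L$ be the event that $(N_1,\dots,N_L)$ begins some element of $\mathcal K$. It allows only finitely many values of $(N_1,\dots,N_L)$, and $\mathcal K_L\downarrow\mathcal K$. Define
$$\Phi_L(\mu)=\Pi_\mu(\mathcal K_L)\,\big|\Pi_\mu[F]\big|,\qquad\text{where}\quad \Pi_\mu[F]=1-2\exp\Big(-\lambda\int\frac{d\mu(t)}{1-(Rt)^{-1}}\Big).$$

The functions $\Phi_L$ are weakly continuous. They decrease to zero pointwise, by (5) and $\Pi_{\mathbf1}[F]=0$. Moreover, $\Phi_1(\mu)\le\eta$ once the mass of $\mu$ exceeds some constant. Dini's theorem, applied to the remaining compact set of measures, gives an $L$ such that $\Phi_L(\mu)\le\eta$ for all $\mu$.

Alice outputs $f(Y^n)$ on $\mathcal K_L$ and a fair coin otherwise, so $g=f\,1_{\mathcal K_L}$. Then $\liminf\mathbb E[fg]\ge1-\eta$. Apply Lemma 2 to inputs $x$ maximizing $|Tg(x)|$. In the first alternative, $Tg(x)\to0$. In the second, $|Tg(x)|\to\Phi_L(\mu)$, because $F$ and $\mathcal K_L$ are independent under $\Pi_\mu$. Hence $\limsup\|Tg\|_\infty\le\eta$. Since $\eta$ is arbitrary, the sequence is free.

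Now let $\beta=0$, so that $k=0$, and define $N_j$ as before. Take $g=f\,1_{\mathcal A}$, where
$$\mathcal A=\Big\{\Big|\frac{j!\,N_j}{w^j\ln2}-1\Big|\le w^{-1/4}\ \text{ for }j=1,2,3\Big\}.$$
By Chebyshev's inequality, $\Pr(\mathcal A)\to1$. It remains to show that $Tg(x)\to0$ along any sequence of inputs for which $\Pr(\mathcal A|x)$ stays bounded away from zero.

Let $t_i\in[\theta,1/\theta]$ now be the average of the odds in block $i$. The ratio $q_i(j)/q_i(0)$ is the $j$th elementary symmetric function of these odds, so it equals $(1+O(1/w))(wt_i)^j/j!$ for $j\le3$. Let $\mu_w$ put mass $q_i(0)/\ln2$ at $t_i$, for each $i$.

The conditional variance of $N_j$ is at most its mean. So the assumption on $\Pr(\mathcal A|x)$ forces $\int t^j\,d\mu_w\to1$ for $j=1,2,3$. Then $\int t(1-t)^2d\mu_w\to0$, and the mass of $\mu_w$ tends to $1$.

Finally, the probabilities $\Pr(B_i\le3\,|\,x)$ are exponentially small in $w$ and have sum $O(w^3)$. By Poisson approximation, $N_0$ is asymptotically Poisson with mean $\ln2$ and independent of $\mathcal A$. Hence $Tg(x)\to0$. ∎

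### B. The Locked Regime

Assume now that $\beta>0$ and $\theta^2R<1$. Then the interval
$$J=\big(\max\{\theta,R^{-1}\},\ R^{-1/2}\big)$$
is nonempty. Let $\mathcal C$ be the set of sequences $a_j=1+\sum_lc_lt_l^{\,j}$, where the sum is finite, $c_l\ge0$ and $t_l\in J$. For $t\in J$,
$$\sum_{j\in\mathbb Z}R^j\min\{t^j,t^{2j}\}<\infty.\tag{6}$$
Squared Hellinger distance is subadditive over products. So for sequences $a,a'\ge1$,
$$\|\Pi_a-\Pi_{a'}\|_{\mathrm{TV}}^2\le\lambda\sum_jR^j\Big(\sqrt{a_j}-\sqrt{a'_j}\Big)^2\le\lambda\sum_jR^j\min\{|a_j-a'_j|,|a_j-a_j'|^2\}.\tag{7}$$

**Lemma 3.** *If $\gamma$ is bounded and measurable, and $\Pi_a[\gamma]=0$ for all $a\in\mathcal C$, then $\gamma=0$ almost surely under $\Pi_{\mathbf1}$.*

*Proof.* Let $D_j\gamma$ be the change in $\gamma$ when $N_j$ is increased by one. The derivative of $\Pi_a[\gamma]$ with respect to the mean of $N_j$ is
$$\Pi_a[D_j\gamma]=\Pi_a\Big[\gamma\cdot\Big(\frac{N_j}{\lambda R^ja_j}-1\Big)\Big].$$
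The two sides of this identity show that, for every $a\ge1$,
$$|\Pi_a[D_j\gamma]|\le\|\gamma\|_\infty\min\{2,(\lambda R^j)^{-1/2}\}.\tag{8}$$

Fix $a\in\mathcal C$ and $t\in J$, and put $a(c)_j=a_j+ct^j$. For $c\ge0$,
$$0=\Pi_{a(c)}[\gamma]-\Pi_a[\gamma]=\lambda\int_0^c\sum_j(Rt)^j\,\Pi_{a(b)}[D_j\gamma]\,db .$$
To justify the second equality, first perturb only the coordinates $|j|\le L$, and then let $L\to\infty$ using (6)–(8). The same bounds show that the integrand is continuous in $b$. Therefore
$$\sum_j(Rt)^j\,\Pi_a[D_j\gamma]=0\qquad\text{for all }t\in J.$$
By (8), this Laurent series converges in the annulus $R^{-1}<|t|<R^{-1/2}$. It vanishes on an interval, so all its coefficients vanish. Thus each $D_j\gamma$ satisfies the hypothesis of the lemma.

Iterating gives $\Pi_{\mathbf1}[D_{j_1}\cdots D_{j_r}\gamma]=0$ for all $r\ge0$ and all indices. Fix $a_j=1$ for $|j|>L$. Then $\Pi_a[\gamma]$ is an entire function of the remaining Poisson means, and all its derivatives vanish at $a=\mathbf 1$. So it vanishes identically, which means that $\Pi_{\mathbf1}[\gamma\,|\,N_{-L},\dots,N_L]=0$. Letting $L\to\infty$ finishes the proof. ∎

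*Proof of Theorem 4 when (3) fails.* For a sequence $a\ge1$, define the density
$$v^a=\prod_{i=1}^m\frac{a_{B_i-k}}{\mathbb E\,a_{B_i-k}}.$$
For $t\in J$, the function $t^{B_i}$ is proportional to $\prod_l(1+by_l)$, where the product runs over block $i$ and $b=(1-t)/(1+t)\in[0,\rho]$. By Lemma 1, $v^a$ is therefore an output density for every $a\in\mathcal C$.

Fix $a\in\mathcal C$. Let $a^L$ agree with $a$ for $|j|\le L$ and equal $1$ elsewhere. By (6),
$$\epsilon_L^2:=\sum_{|j|>L}R^j(\sqrt{a_j}-1)^2\to0\qquad\text{as }L\to\infty.$$
On one block, the functions $(a_{B_i-k})^{1/2}$ and $(a^L_{B_i-k})^{1/2}$ have squared $L^2$ distance at most $\epsilon_L^2\,\mathbb EN_0/m$, by (4). Both have norm at least $1$, so normalizing them does not increase this distance. Subadditivity of squared Hellinger distance over the $m$ blocks gives
$$\|v^a-v^{a^L}\|_1\le2\epsilon_L\sqrt{\mathbb EN_0}.\tag{9}$$

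Let $Z_w$ be outputs of binary filters with vanishing leakage. From any subsequence, extract a further one along which $(N,Z_w)$ converges in law to a pair $(N,Z)$. Put $\gamma(N)=\mathbb E[Z|N]-\mathbb EZ$.

The density $v^{a^L}$ is a function of $N_{-L},\dots,N_L$ with bounded second moment. As a function of these counts, it converges pointwise to
$$\prod_{|j|\le L}a_j^{N_j}e^{-\lambda R^j(a_j-1)}=\frac{d\Pi_{a^L}}{d\Pi_{\mathbf1}}.$$
Hence $\mathbb E[Z_wv^{a^L}]-\mathbb EZ_w\to\Pi_{a^L}[\gamma]$. Lemma 1 and (9) bound the absolute value of this limit by $2\epsilon_L\sqrt\lambda$. Letting $L\to\infty$ and using (7), we obtain $\Pi_a[\gamma]=0$.

By Lemma 3, $Z$ is independent of $N$. By (4), $\Pr(f\ne F_L(N))=O(R^{-L})$ uniformly in $w$. We conclude that $\mathbb E[Z_wf]\to\mathbb EZ\cdot\Pi_{\mathbf1}[F]=0$. ∎

## IV. Majority Case

For a single coordinate $f(y)=y_1$ and $\delta\le\rho$, the choices $g=(\delta/\rho)y_1$ in (1) and $u=x_1/\rho$ in (2) give $h_f(\delta)=\frac12+\frac{\delta}{2\rho}$. This agrees with the linear formula of [1, Theorem 2]. Majority is also locked, but its advantage vanishes far more slowly.

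**Theorem 5.** *Let $\mathsf{Maj}_n(y)=\operatorname{sgn}\sum_iy_i$ for odd $n$. As $\delta\downarrow0$, both $\liminf_nh_{\mathsf{Maj}_n}(\delta)$ and $\limsup_nh_{\mathsf{Maj}_n}(\delta)$ equal*
$$\frac12+\frac{1+o(1)}2\sqrt{\frac{\pi\alpha\bar\alpha}{\ln(1/\delta)}}.$$
*This is achieved by a deterministic filter that is a square wave in the Hamming weight of $Y^n$.*

*Proof.* Let $S=n^{-1/2}\sum_iY_i$ and $\sigma^2=4\alpha\bar\alpha$. Let $\varphi_\sigma$ be the centered normal density with variance $\sigma^2$. Given $X^n=x$, the variable $S$ has variance $\sigma^2$ and mean $a(x)=\rho n^{-1/2}\sum_ix_i$. Put $\omega_0=\sigma^{-1}\sqrt{2\ln(1/\delta)}$. By (1), we must show that the best limiting correlation with majority is $(1+o(1))\pi\varphi(0)/\omega_0$.

*Achievability.* Take $g=\gamma(S)$, where $\gamma(s)=\operatorname{sgn}\sin(\omega s)$ and $\omega=\sigma^{-1}\sqrt{2\ln(2/\delta)}$. By the Berry–Esseen theorem and Chebyshev's inequality, $Tg(x)-(\gamma*\varphi_\sigma)(a(x))\to0$ uniformly in $x$. For small $\delta$, the Fourier series of $\gamma$ gives
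$$\|\gamma*\varphi_\sigma\|_\infty\le\frac4\pi\sum_{l\ge1\text{ odd}}\frac{(\delta/2)^{l^2}}{l}<\delta .$$
So the filter is feasible for large $n$.

The function $\Gamma(s)=\int_0^s\gamma$ is a triangle wave with period $2\pi/\omega$ and mean $\pi/(2\omega)$. The correlation of $g$ with majority therefore tends to
$$2\int_0^\infty\gamma(s)\varphi(s)\,ds=2\int_0^\infty\Gamma(s)\,s\varphi(s)\,ds=(1+o(1))\frac{\pi\varphi(0)}{\omega}.$$
Since $\omega/\omega_0\to1$, this proves the lower bound.

*Converse.* Average an optimal filter over coordinate permutations and over the map $g(y)\mapsto-g(-y)$. We may then assume that $g=\gamma_n(S)$ with $\gamma_n$ odd, so that $\|Tg\|_\infty\le\delta$.

Extend $\gamma_n$ to a step function on $\mathbb R$, constant on intervals of length $2/\sqrt n$ centered at the values of $S$ and zero elsewhere. Along a subsequence attaining the limit superior, take a weak-$*$ limit $\gamma$, with $|\gamma|\le1$. Every real number is a limit of values $a(x)$. The local limit theorem and Scheffé's lemma therefore show that $\|\gamma*\varphi_\sigma\|_\infty\le\delta$, and that the limiting correlation is $\int\gamma\operatorname{sgn}\cdot\,\varphi$.

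From now on, norms refer to Lebesgue measure. By [16, Theorem 4], for every $\omega>0$ there is a real entire function $K$ of exponential type at most $\omega$ with $\|K-\operatorname{sgn}\|_1=\pi/\omega$. These functions are dilations of a single function that is bounded on $\mathbb R$.

Obtain $\tilde\varphi$ by multiplying the Fourier transform of $\varphi$ by a fixed smooth even cutoff, equal to $1$ near the origin and dilated to have support in $[-\sqrt\omega,\sqrt\omega]$. Then $\|\varphi-\tilde\varphi\|_1=o(1/\omega)$. The function $H=K\tilde\varphi$ has type at most $\Omega=\omega+\sqrt\omega$, and $\|H\|_1=O(1)$.

By Bernstein's inequality, $\|H^{(j)}\|_1\le\Omega^j\|H\|_1$. So the series
$$U=\sum_{j\ge0}\frac{(-\sigma^2/2)^j}{j!}H^{(2j)}$$
converges in $L^1$, with $\|U\|_1=O(e^{\sigma^2\Omega^2/2})$. Taking Fourier transforms shows that $H=U*\varphi_\sigma$. Consequently $|\int\gamma H|\le\delta\|U\|_1$, and
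$$\int\gamma\operatorname{sgn}\cdot\,\varphi\ \le\ \frac{\pi\varphi(0)}\omega+o(1/\omega)+O\big(\delta e^{\sigma^2\Omega^2/2}\big).$$
Choose $\omega=(1-\eta)\omega_0$ with $\eta\in(0,1)$ fixed. The last term is then bounded by a positive power of $\delta$, so it is $o(1/\omega)$. Letting $\eta\downarrow0$ completes the proof. ∎

For comparison, passing the majority bit through a binary symmetric channel gives only $\frac12+\frac\delta2$ in the limit. To give Bob a small advantage $\eta$ over a blind guess, that filter needs leakage $2\eta$. The square wave needs only $\exp\big(-(1+o(1))\pi\alpha\bar\alpha/(4\eta^2)\big)$, and by Theorem 5 the constant in this exponent is optimal.
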